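# Throughput of Finite-Buffer NoCs with Weighted Round-Robin Arbitration: A Square-Root Law on Lines and Scalable Weights for Markovian Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network-on-chip (NoC) with local traffic is expected to scale, because its link loads do not grow with its size. This paper shows that, with finite buffers, the arbitration weights decide whether it does. We study slotted networks with link-level backpressure, one source queue per link and bursty arrivals.

Consider a line of $n$ round-robin routers with $B$-packet buffers, where route lengths are bounded and their mean exceeds two. Its largest stable injection rate is $\min\{1,\sqrt{B/n}\}$, up to a factor $O(\log n)$. Every positive load therefore destabilizes a long enough line. The upper bound also holds for the rows of a mesh, and for weighted round-robin (WRR) arbitration below an explicit weight threshold.

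We then construct weights that scale. The construction covers Markovian routing on bounded-degree networks with acyclic, balanced channel dependencies, including dimension-order meshes. It sustains any such traffic whose link loads are at most $1-\varepsilon$. The required buffers depend on $\varepsilon$, the degree and a locality parameter, but not on the network size.

## I. Introduction

Architects use analytical models to judge a NoC before building it. Mandal et al. [1] gave such a model for WRR arbitration with bursty traffic. It approximates the mean latency by replacing each arbiter with separate queues that have effective service times. They left open how to choose weights that meet the requirements of the flows.

The model of [1] has no buffer-size parameter. With unbounded buffers, a feedforward NoC is stable under any weights as soon as all link loads are below one. Real buffers are small, and a full buffer stops the link that feeds it. Two questions thus come before latency. How much traffic can a large NoC sustain under basic round-robin (RR) arbitration? Which weights let it use its full capacity?

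The contributions of this paper, in the model of Section III, are as follows.

- **A square-root law for RR.** On a line with bursty arrivals and bounded routes of mean length above two, the largest stable rate is $\min\{1,\sqrt{B/n}\}$ up to a factor $O(\log n)$. It tends to zero for fixed $B$ even if no packet travels more than three hops. Links never fail, so the loss comes from arrival fluctuations alone.
- **Weights for networks of any size.** For local Markovian traffic on a balanced network of bounded degree, two linear systems yield integer weights that sustain link loads up to $1-\varepsilon$. Weights, buffers and mean queue lengths are bounded independently of the size.
- **An exact threshold.** On a line with bursty arrivals and geometric routes of mean $H$, the two behaviors are separated by the transit-to-source weight ratio $H-1$. The case of equality is not treated.

## II. Related Work and Novel Contributions

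It is well known that RR is unfair to distant sources in an overloaded network [2], and distance-based weights have been proposed as a remedy [3]. Congestion is also known to spread from an overloaded hot spot [4]. Baron et al. show that adding capacity can destabilize a small-buffer network with two inputs [5].

The closest precedent is Daganzo's analysis of freeway gridlock [6]. It compares the merge priority of entering traffic with the fraction of exiting traffic on a congested deterministic ring road. Lemma 1 below is a packet version of that comparison, for general route lengths. Our networks have no ring and no overloaded link, and they start empty. Their throughput is set by the competition between the rarity of a jam and its later growth. Instability through rare events also occurs in backoff protocols [7], [8], by a different mechanism.

On the positive side, long tandems with blocking, but without intermediate sources, keep a positive throughput [9]. Broder et al. reach a constant fraction of the capacity of an array with bounded buffers, using a purpose-built algorithm [10]. Our positive result uses Toom's contour method [11], in the loop-erasure form of Swart, Szabó and Toninelli [12]. We prove the version that we need.

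**Table I. Comparison with prior research.**

| Research | Setting | Finite buffers | Result |
|---|---|---|---|
| Mandal et al. [1] | WRR NoC | No | Latency approximation |
| Daganzo [6] | Deterministic ring road | Yes | Gridlock criterion |
| Martin [9] | Tandem with one source | Yes | Positive limiting throughput |
| Broder et al. [10] | Array, special algorithm | Yes | Constant fraction of capacity |
| **This work** | RR line | Yes | Rate $\sqrt{B/n}$ up to a logarithm |
| **This work** | Balanced Markovian WRR network | Yes | Loads up to $1-\varepsilon$ at any size |

## III. Background and Overview

### A. Weighted Round-Robin Arbitration with Backpressure

Time is slotted, and "at time $t$" means at the start of slot $t$. A network has finitely many links and starts empty. Each link has an arbiter whose FIFO inputs are one unbounded *source queue* and some *transit queues*. A transit queue $b=(d,e)$ is fed by link $d$, is served by link $e$, and holds at most $B\ge1$ packets. The *dependency graph* has the links as vertices and the transit queues as edges. It is assumed acyclic.

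A link is *blocked* in a slot if a queue that it feeds is full at the start of the slot. An unblocked link with a non-empty input sends one packet. At the end of the slot, that packet leaves the network or joins its next transit queue.

The arbiter visits its inputs cyclically and serves input $a$ until it has sent $\omega_a\in\mathbb Z^+$ packets or is empty. It is frozen while the link is blocked. RR is the case $\omega_a\equiv1$.

At the end of each slot, a source of rate $\lambda\le1$ independently receives a batch with probability $\mu=(1-\beta)\lambda$. The batch has at least $k$ packets with probability $\beta^{k-1}$. This is the generalized geometric traffic of [1], with burst probability $\beta\in[0,1)$.

**Table II. Main parameters.**

| Symbol | Meaning |
|---|---|
| $w_a$ | $\omega_a$ divided by the total weight of its arbiter |
| $\sigma$ | Upper bound on the total weight of an arbiter |
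| $x_a[s,t)$ | Packets sent from input $a$ in slots $s,\dots,t-1$ |
| $A_e[s,t)$ | Arrivals at the source of link $e$ in those slots |
| $U_e[s,t)$ | Number of those slots in which $e$ is unblocked |
| $Q_e(t)$, $N_b(t)$ | Source and transit queue lengths |

Suppose input $a$ of link $e$ is non-empty throughout $[s,t)$. Any two turns of another input $a'$ in this interval are separated by a complete turn of $a$. Hence, over $[s,t)$,

$$x_{a'}\le \frac{\omega_{a'}}{\omega_a}x_a+\omega_{a'}.\tag{1}$$

The link sends in every unblocked slot, so summing (1) gives

$$x_a\ge w_aU_e-\sigma.\tag{2}$$

A network is *stable* if the time average of its expected number of packets stays bounded.

### B. Overview of the Results

A *lane* is a path of links $1,\dots,n$ in the dependency graph whose sources have a common rate $\lambda$. Each packet of these sources follows the lane for $\ell\ge1$ links, or until the lane ends. The lengths $\ell$ are i.i.d. with mean $H$. They do not affect the network before injection, so we may draw them at injection.

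Let $\bar\omega>0$ bound the ratio of the lane's transit weight to the source weight at every arbiter. Other traffic may use or block the lane. A *line* is a network that consists of a single lane.

**Theorem 1.** *Let $0<\beta<1$ and $0<\lambda\le1$. Consider a lane with $\bar\omega<H-1$ in any network. There are $C<\infty$ and $r\in(0,1)$, depending only on $\beta,\bar\omega,\sigma$ and the law of $\ell$, with the following property. Put*

$$n_0=\left\lceil C\lambda^{-2}\log(3/\lambda)\,\bigl(B+\log(3/\lambda)\bigr)\right\rceil .$$

*Almost surely, every source $j\le n-n_0$ satisfies*

$$\liminf_{t\to\infty} \frac{Q_j(t)}t\ge\frac\lambda2,\qquad \limsup_{t\to\infty} \frac{x_j[0,t)}t\le Cr^{\,n-n_0-j}.$$

**Theorem 2.** *Consider a line with $\ell\le R$, any weights and $0\le\beta<1$. There is $c=c(R,\beta)>0$ such that the line is stable whenever $\lambda\le c\min\{1,\sqrt{B/n}\}$.*

Routing is *Markovian* if a packet sent on link $d$ joins $b=(d,e)$ with probability $P_b$, independently of the past, and leaves with the remaining probability. A network has *degree* $\Delta$ if each link feeds at most $\Delta$ transit queues and serves at most $\Delta$.

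A network is *balanced* if any two directed dependency paths with the same endpoints have the same length. Meshes with dimension-order routing are balanced, since these paths are unique. Leveled networks such as butterflies are balanced too.

**Theorem 3.** *Consider a balanced network of degree $\Delta$ with Markovian routing. Suppose there are $\gamma>0$ and numbers $f_e\in[\gamma,1]$ with*

$$w_bf_e\ge P_bf_d+\gamma\quad\text{for every transit queue } b=(d,e).\tag{3}$$

*There is $B_0(\gamma,\Delta,\sigma)$ such that the following holds for $B\ge B_0$. If the source of link $e$ has share $w$ and rate $\lambda_e\le wf_e-\gamma$, then*

$$\sup_t\mathbb E\,Q_e(t)\le C(\gamma,\Delta,\sigma,\beta,B),$$

*whatever the rates of the other sources.*

## IV. Proposed Methodology and Approach

Sections IV-A and IV-B cover basic RR by proving Theorems 1 and 2. Section IV-C proves Theorem 3, and Section IV-D computes the weights. Auxiliary symbols are local to each subsection. Unnamed constants $c,C$ may change between lines and have the dependence stated in the theorem being proved.

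### A. Upper Bound for Basic Round-Robin and Small Weights

#### 1) Decay of the flow behind a backlogged source

Let $\pi_k=\mathbb P(\ell>k)$, so that $\sum_{k\ge1}\pi_k=H-1>\bar\omega$. Choose $R$ and numbers $0<\pi'_k<\pi_k$, $1\le k\le R$, with $\sum_k\pi'_k>\bar\omega$. Let $r\in(0,1)$ solve $\sum_k\pi'_kr^k=\bar\omega$.

Write $x_j$ for the injections of source $j$, with $x_j=0$ for $j\le0$. Define

$$c_k=\frac1{\bar\omega}\sum_{i=k+1}^R\pi'_ir^{i-k},\qquad \Phi_j=\sum_{k=0}^{R-1}c_kx_{j-k}.$$

Here $c_0=1$, $c_R=0$ and $c_{k-1}=r(\pi'_k/\bar\omega+c_k)$. Thus $\Phi_j\ge x_j$, and $\Phi_j$ grows by at most $\kappa=\sum_kc_k$ per slot. Moreover,

$$\Phi_{j-1}-r\Phi_j=\frac r{\bar\omega}\Bigl(\sum_{k=1}^R\pi'_kx_{j-k}-\bar\omega x_j\Bigr).\tag{4}$$

**Lemma 1.** *Let source $j\ge2$ be non-empty throughout $[s,t)$. Suppose that, for each $k\le R$, at least $\pi'_kx_{j-k}[s,t)-\zeta$ of the packets injected by source $j-k$ in $[s,t)$ have $\ell>k$. Then*

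$$\Phi_{j-1}[s,t)\le r\Phi_j[s,t)+\frac{R(\zeta+B)+\sigma}{\bar\omega}.$$

*Proof.* All these packets must reach link $j$ through the lane. At time $t$, at most $RB$ of them remain in the $R$ lane queues before link $j$. Link $j$ has sent the others, and by (1) they number at most $\bar\omega x_j+\sigma$. Now apply (4). ∎

#### 2) Growth of a jam

A jam dissolves from its downstream end. The sources further upstream have waited longer, so they take longer to drain. The next lemma shows that this effect compounds.

For large constants $C_1,C_2$, put

$$L=\lceil C_2\lambda^{-1}\log(3/\lambda)\rceil,\qquad Y=\lceil C_1(B+\log(3m/\lambda))\rceil,\qquad D=\lceil 9Y/\mu\rceil,$$

where $L\le m<n$. Let $i=n-m$.

**Lemma 2.** *There is a deterministic integer $v\ge\exp(c\lambda(m-L))$ with the following property. Suppose that at some time, called $0$, each of the last $L$ sources holds at least $3Y$ packets. Then, with conditional probability at least $1-\mu/8$ given the past,*

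$$x_i[0,v)\le \mu v/40+mD+Y.$$

*Proof.* Put $\delta=(1-r)/40$ and $g=(1-r)\delta/\kappa$. Define

$$s_j=D\max\{0,n-L+1-j\},\qquad v_n=0,\qquad v_{j-1}=v_j+\lceil g(\mu\tau_j+Y)\rceil,$$

where $\tau_j=v_j-s_j$. We will show that source $j$ is backlogged from $s_j$ to $v_j$.

*Durations.* Among the last $L$ sources, $\mu\tau_j+Y$ grows by a factor of at least $1+g\mu$ with each step upstream. Since $D\le10Y/\mu$, a large $C_2$ gives $\tau_{n-L+1}\ge2D/(g\mu)$. From there on,

$$\tau_{j-1}\ge(1+g\mu)\tau_j-D\ge(1+g\mu/2)\tau_j.$$

So $v=v_i$ has the stated size.

*A typical event.* Let $\zeta=\bar\omega(1-r)Y/(8R)$. Require the following for every $j\in(i,n]$:

- $A_j[s_{j+1},t)\ge\frac\mu2(t-s_{j+1})-Y$ for all $t\ge s_{j+1}$.
- The route condition of Lemma 1 holds on $[s_j,t)$ for all $t\ge s_j$.

The arrivals $A$ of one slot satisfy $\mathbb E\exp(-A)\le\exp(-\mu/2)$. By the maximal inequality for supermartingales, the first requirement fails with probability at most $\exp(-Y)$. The second concerns $R$ random walks with bounded steps and positive drift, so it fails with probability at most $R\exp(-c\zeta)$.

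For large $C_1$, the total failure probability is at most $\mu/8$. Also, both $\kappa$ and the additive term of Lemma 1 are then at most $(1-r)Y/4$.

*Induction.* On the typical event we prove, for $j=n,\dots,i$, that

$$\Phi_j[s_{j+1},t)\le\delta\mu(t-s_{j+1})+Y\qquad(s_{j+1}\le t\le v_j).\tag{5}$$

This is trivial for $j=n$. Assume it for some $j>i$. For $s_j\le t\le v_j$,

$$Q_j(t)\ge Q_j(s_{j+1})+\tfrac\mu4(t-s_{j+1})-2Y>0,$$

because either $Q_j(s_{j+1})\ge3Y$ or $t-s_{j+1}\ge D$. Hence Lemma 1 applies. Using $\delta\mu D\le(1-r)Y/4$, we get

$$\Phi_{j-1}[s_j,t)\le r\delta\mu(t-s_j)+rY+(1-r)Y/2\qquad(s_j\le t\le v_j).$$

This gives (5) for $j-1$ up to time $v_j$. The slack at that time is at least

$$(1-r)(\delta\mu\tau_j+Y/2)\ge\kappa(v_{j-1}-v_j).$$

Since $\Phi_{j-1}$ grows by at most $\kappa$ per slot, (5) persists until $v_{j-1}$.

Finally, $x_i[0,v)\le s_{i+1}+\Phi_i[s_{i+1},v)$ and $s_{i+1}\le mD$. ∎

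#### 3) Long-run throughput

*Proof of Theorem 1.* Fix $i=n-m$ with $m\ge n_0$. Call a slot a *seed* if each of the last $L$ sources receives at least $3Y$ packets in it. A slot is a seed with probability

$$\alpha=(\mu\beta^{3Y-1})^L\ge\exp(-CLY).$$

If the constant in $n_0$ is large, $LY/(\lambda m)$ is as small as we wish for all $m\ge n_0$. Therefore

$$v\ge\frac8\mu\Bigl(\frac1\alpha+mD+Y\Bigr).\tag{6}$$

Divide time into trials. A trial consists of one slot, followed by $v$ more slots if the first is a seed. Trial lengths are i.i.d. with mean $1+\alpha v$. By Lemma 2 and (6), the conditional mean number of injections by source $i$ in a trial is at most

$$1+\alpha\Bigl(\frac{\mu v}{40}+mD+Y+\frac{\mu v}8\Bigr)\le\frac\mu2(1+\alpha v).$$

The strong law for bounded martingale differences gives $\limsup x_i[0,t)/t\le\lambda/2$. Arrivals have rate $\lambda$, so the first claim follows.

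Every source $j\le n-n_0$ is thus non-empty from some time on. From that time, the route condition of Lemma 1 holds with a finite random $\zeta$, by the strong law. Hence

$$\limsup\Phi_{j-1}[0,t)/t\le r\limsup\Phi_j[0,t)/t.$$

Iterating from $\Phi_{n-n_0}[0,t)\le\kappa t$ proves the second claim. ∎

### B. Matching Lower Bound on a Line

Let $\varepsilon>0$ be a small constant, and put $L=\lfloor\varepsilon/\lambda\rfloor$, $T=LB$ and $M=\lceil n/L\rceil$. If the constant in Theorem 2 is small, then $L\ge R$. Split the line into $M$ blocks of $L$ links, the last possibly shorter. Split time into epochs of $T$ slots.

Let $W_m$ be the number of remaining hops of the packets born in block $m$, with $W_m=0$ if there is no such block. These packets use only blocks $m$ and $m+1$. Let $G_m$ be the work added to $W_m$ in an epoch. Put $\theta=T/20$ and $\theta_0=T/200$. An epoch is *good* if $G_m\le\theta_0$ for all $m$.

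#### 1) Progress in a good epoch

**Lemma 3.** *Suppose $W_{l+1},W_{l+2}\le\theta$ at the start of a good epoch. Then either $W_l\le\theta_0$ at its end, or packets born in blocks $l-1$ and $l$ make at least $T/2$ hops during it.*

*Proof.* If $W_l>\theta_0$ at the end, some packet born in block $l$ is present throughout the epoch. In each slot, consider the first unblocked link at or after the link for which this packet waits. That link has a non-empty input, so it sends.

Block $l+2$ holds at most $2\theta+2\theta_0<LB$ packets. A chain of full queues therefore cannot cross it, and the sending link lies in blocks $l,\dots,l+2$. This gives $T$ hops by packets born in blocks $l-1,\dots,l+2$. At most $2\theta+2\theta_0<T/2$ of them belong to the last two blocks. ∎

#### 2) Drift

*Proof of Theorem 2.* Let

$$V=\sum_{m=1}^M2^m(W_m-\theta_0)^+.$$

Suppose that some $W_m$ exceeds $\theta$ at the start of an epoch, and take the largest such $m$. In a good epoch, the terms of $V$ change as follows.

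- Terms with $l\ge m+2$ end at zero, since the second alternative of Lemma 3 would need more work than exists.
- Terms with $l\le m+1$ increase by at most $2^{m+2}\theta_0$ in total.
- One of the terms $m-1,m$ decreases by at least $2^m(\theta-\theta_0)$.

For the last point, apply Lemma 3 with $l=m$. The first alternative is immediate. In the second, packets from one of the two blocks make at least $T/4$ hops. Its term then falls by at least $2^{m-1}(T/4-2\theta_0)\ge2^m(\theta-\theta_0)$.

Altogether, $V$ falls by at least $2^m(\theta-5\theta_0)\ge\theta$.

In any epoch, $V$ rises by at most $2^M\sum_mG_m$. Batch sizes have an exponential moment and $\lambda L\le\varepsilon$. For small $\varepsilon$ we therefore have $\mathbb P(G_m>\theta_0)\le\exp(-c_1T)$ and $\mathbb EG_m^2\le CT^2$. By Cauchy–Schwarz, the expected change of $V$ is at most

$$-\theta\bigl(1-M\exp(-c_1T)\bigr)+C\,2^MM^{3/2}T\exp(-c_1T/2).$$

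Now $M/T\le4n\lambda^2/(\varepsilon^2B)+2\lambda/\varepsilon$, which is as small as we wish under the hypothesis. So the expected change is at most $-\theta/2$.

If no $W_m$ exceeds $\theta$, then $V\le2^{M+1}\theta$. In all states, the increments of $V$ have a bounded second moment. Hence its values $V_k$ at the starts of epochs satisfy

$$\mathbb EV_{k+1}^2-\mathbb EV_k^2\le-\theta\,\mathbb EV_k+C',$$

with $C'$ independent of $k$. Summing shows that the averages of $\mathbb EV_k$ are bounded. The line holds at most $V_k+M\theta_0$ packets at the start of epoch $k$, and it receives $\lambda nT$ on average during the epoch. It is therefore stable. ∎

### C. Analysis of Weighted Round-Robin Arbitration

Under (3), a link that works normally for a while builds up free buffer space behind it. This space shortens any later stall as the stall moves upstream. We first prove this locally, and then show that rare exceptions cannot accumulate in a large network.

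Throughout, $B$ is large in terms of $\gamma,\Delta,\sigma$. Define

$$K=\lceil4/\gamma^2\rceil,\qquad J=\lceil8K/\gamma^2\rceil,\qquad K'=2JK,\qquad \tau=\Bigl\lfloor\frac{\gamma^2B}{4K}\Bigr\rfloor,\qquad T=J\tau,$$

$$z=1+2(3\sqrt B+\sigma)/\gamma^2,\qquad Y=K'z.$$

Then $B\le T\le3B$ and $z,Y=O(\sqrt B)$. Epoch $k\in\mathbb Z$ is $[kT,(k+1)T)$. The network is empty at negative times.

For each link and epoch, draw a list of $T$ independent routing decisions. The packets sent on that link in that epoch use them in order. The list is *typical* if, for every queue $b$ that the link feeds, any $j$ consecutive entries include at most $(P_b+\gamma/2)j+\sqrt B$ that select $b$. By Hoeffding's inequality, a list is atypical with probability at most $\Delta T^2\exp(-4\gamma\sqrt B)$.

#### 1) Effective service of a link

Put $\widehat U_e=U_e/f_e$. Call link $e$ *$y$-fast* on an interval $I$ if

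$$\widehat U_e[s,t)\ge t-s-y\quad\text{for all }[s,t)\subseteq I.$$

A link that is never blocked in $I$ is $0$-fast on $I$. The slacks $y$ add when adjacent intervals are joined.

For $b=(d,e)$, let $\nu_b=(P_b+\gamma/2)f_d$. By (3), $\gamma^2/2\le\nu_b\le1$ and $w_bf_e\ge(1+\gamma/2)\nu_b$.

In Lemmas 4 and 5, all times lie in three consecutive epochs, and the lists of the links involved are typical. If $b$ is non-empty throughout $[s,t)$, typicality and (2) then give

$$\frac{N_b(t)-N_b(s)}{\nu_b}\le\widehat U_d[s,t)-\Bigl(1+\frac\gamma2\Bigr)\widehat U_e[s,t)+z-1.\tag{7}$$

**Lemma 4.** *Let $y+z\le B/2$. Suppose each queue fed by $d$ is either never full in $I$ or served by a link that is $y$-fast on $I$. Then $d$ is $(y+z)$-fast on $I$.*

*Proof.* Fix $s$ and induct on $t$. The step from $t$ to $t+1$ is immediate if $d$ is unblocked in slot $t$. Otherwise some $b=(d,e)$ is full at time $t$.

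If $b$ is non-empty throughout $[s,t)$, then (7) gives $\widehat U_d[s,t)\ge(t+1-s)-y-z$, as required.

If not, let $s'-1$ be the last time in $[s,t)$ at which $b$ is empty. Then $N_b(s')\le1$, and (7) gives

$$\widehat U_d[s',t)\ge t-s'+B-y-z\ge t+1-s'.$$

Add the induction hypothesis for $[s,s')$. ∎

**Lemma 5.** *Let $e_0,\dots,e_K$ be a dependency path, and let $e_1,\dots,e_K$ be $3Y$-fast on $[t-T,t)$. Then one of the $K$ queues of the path is never full in $[t,t+\tau)$.*

*Proof.* Let $F=\sum_b(B-N_b)/\nu_b$, summed over the path. Take the smallest $s\in[t-T,t]$ such that all $K$ queues are non-empty throughout $[s,t)$. Sum (7) along the path and use $\widehat U_{e_0}[s,t)\le(t-s)/\gamma$. This gives

$$F(t)-F(s)\ge\frac{\gamma K}2(t-s-3Y)-\frac{t-s}\gamma-Kz\ge(t-s)-K(3Y+z).$$

Either $t-s=T\ge B$, or some queue was empty at time $s-1$, so that $F(s)\ge B-1$. In both cases $F(t)\ge B/2$. Some queue therefore has at least $\gamma^2B/(4K)\ge\tau$ free places at time $t$. It gains at most one packet per slot. ∎

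#### 2) From one epoch of service to two

Since the network is balanced, each link downstream of a link $v$ has a well-defined distance from $v$.

**Lemma 6.** *Suppose that $v$ and all links within distance $K'$ downstream of it have typical lists in epochs $k-1,k,k+1$. Suppose that all links at distance exactly $K'$, if any, are $Y$-fast on epoch $k-1$. Then $v$ is $Y$-fast on $[kT,(k+2)T)$.*

*Proof.* Applying Lemma 4 at most $K'$ times shows that all links within distance $K'$ are $2Y$-fast on epoch $k-1$.

Let $I_i=[kT+(i-1)\tau,\,kT+i\tau)$ for $1\le i\le2J$. We show by induction that every link $d$ within distance $K'-iK$ is $Kz$-fast on $I_i$.

By the earlier cases, all links within distance $K'-(i-1)K$ are $3Y$-fast from time $(k-1)T$ to the start of $I_i$. Call a queue *live* if it is full at some time in $I_i$. By Lemma 5, every path of live queues from $d$ has fewer than $K$ edges. By Lemma 4 and induction on $j$, a link whose longest live path has $j$ edges is $jz$-fast on $I_i$. This proves the claim.

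Joining the $2J$ intervals gives $v$ the slack $2JKz=Y$. ∎

#### 3) Extension to a network of any size

Call a *site* $(v,k)$ *slow* if $v$ is not $Y$-fast on $[kT,(k+2)T)$. Call it *faulty* if one of the lists named in Lemma 6 is atypical. That lemma gives the following rule:

> If $(v,k)$ is slow and not faulty, there is a link $u$ at distance $K'$ from $v$ such that both $(u,k-2)$ and $(u,k-1)$ are slow.

Call these two sites its *left* and *right child*.

The lists are independent. Each site involves boundedly many lists, and each list concerns boundedly many sites. So any $j$ distinct sites include at least $j/C$ that share no list. They are thus all faulty with probability at most $\eta^j$, where $\eta\to0$ as $B\to\infty$, uniformly in the network.

**Lemma 7.** *For any link $v$ and any $k_1<\dots<k_m$, the sites $(v,k_i)$ are all slow with probability at most $\eta_1^m$. Here $\eta_1\to0$ as $B\to\infty$, uniformly in the network.*

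*Proof.* If $u$ is at distance $hK'$ from $v$, give the site $(u,k)$ *level* $h$ and *position* $k+2h$. We use walks from $(v,k_1)$ to $(v,k_m)$ with four kinds of steps:

- A *down* step moves $K'$ links downstream and keeps the position.
- An *up* step moves $K'$ links upstream and lowers the position by one.
- A *side* step goes from $(u,k)$ to $(u,k+1)$.
- A *skip* goes from $(v,k_i)$ to $(v,k_{i+1})$.

Some visits of the walk are marked, and all marked sites are slow. We maintain exactly one side step or skip between consecutive marks, and none before the first mark or after the last.

Suppose all $(v,k_i)$ are slow. Start with the $m-1$ skips, and mark all $m$ visits. For $h=0,1,\dots$, do the following.

1. Replace each marked visit to a non-faulty site of level $h$ by a down step to its left child, a side step to its right child, and an up step back. Mark the two children and unmark the parent.
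2. While two marked visits are to the same site, delete the part of the walk between them and merge them.

Both operations preserve the endpoints and the stated properties. The network is finite and acyclic, so the process ends. The marks then sit on $j$ distinct faulty sites, for some $j$.

Comparing the levels of the endpoints gives $\#\text{down}=\#\text{up}$. Comparing their positions shows that $\#\text{side}-\#\text{up}$ equals the total length of the deleted skips. Hence

$$j-1=\#\text{side}+\#\text{skip}\ge\#\text{up}+m-1.$$

Thus $j\ge m$, and the walk has at most $3(j-1)$ steps. Each step has at most $2\Delta^{K'}+2$ possibilities, so there are at most $C^j$ such marked walks. The probability in question is at most $\sum_{j\ge m}(C\eta)^j\le(2C\eta)^m$. ∎

#### 4) Mean queue length

*Proof of Theorem 3.* Consider the last time at which the source was empty. By (2),

$$Q_e(t)\le\sigma+1+\max_{0\le s\le t}\{A_e[s,t)-wU_e[s,t)\}.$$

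At most $(t-s)/T+2$ epochs $k$ meet $[s,t)$. Let $X_{s,t}$ count those for which $(e,k)$ is slow. Then

$$\widehat U_e[s,t)\ge t-s-Y\bigl((t-s)/T+2\bigr)-TX_{s,t}.$$

Take $B$ so large that $Y/T\le\gamma/4$ and $\eta_1\le\gamma/8$. Since $\lambda_e+\gamma\le wf_e\le1$,

$$Q_e(t)\le\sigma+1+2Y+\max_s\Bigl\{Z_s+Z'_s-\frac\gamma4(t-s)\Bigr\},$$

where

$$Z_s=A_e[s,t)-\Bigl(\lambda_e+\frac\gamma4\Bigr)(t-s),\qquad Z'_s=TX_{s,t}-\frac\gamma4(t-s).$$

For some $\xi_0(\gamma,\beta)>0$, we have $\mathbb E\exp(\xi_0Z_s)\le1$. Writing $\exp(X_{s,t})$ as a product over epochs, expanding it and using Lemma 7 gives

$$\mathbb E\exp(X_{s,t})\le(1+2\eta_1)^{(t-s)/T+2}.$$

Hence $\mathbb E\exp(Z'_s/T)\le2$.

Put $\xi=\frac12\min\{\xi_0,1/T\}$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\exp(\xi(Z_s+Z'_s))\le2$. Summing a geometric series over $s$ bounds $\mathbb E\exp(\xi Q_e(t))$, uniformly in $t$ and in the network. ∎

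### D. Computation of the Weights

The link loads $\rho_e$, and the loads $h_e$ that unit-rate sources would produce, solve

$$\rho_e=\lambda_e+\sum_{b=(d,e)}P_b\rho_d,\qquad h_e=1+\sum_{b=(d,e)}P_bh_d.\tag{8}$$

Both systems can be solved in one pass through the dependency graph. A bound $\bar h\ge\max_eh_e$ measures the locality of the traffic.

**Algorithm 1: Weight selection.**

*Input:* routing probabilities and source rates with all $\rho_e\le1-\varepsilon$.

1. Solve (8), and set $f_e=\rho_e+\varepsilon h_e/\bar h$.
2. Set $\gamma=\varepsilon/(2\bar h(\Delta+1))$ and $S=\lceil1/\gamma\rceil$.
3. Give a transit queue $b=(d,e)$ the demand $y_b=P_bf_d$. Give the source queue of $e$ the demand $\lambda_e$.
4. Assign each input $a$, of demand $y_a$, the weight $\omega_a=\lceil S(y_a+\gamma)\rceil$.

**Corollary 1.** *Consider a balanced network of degree $\Delta$ with Markovian routing, $\rho_e\le1-\varepsilon$ and $h_e\le\bar h$. With the weights of Algorithm 1, it is stable for every $B\ge B_0(\varepsilon,\bar h,\Delta)$. All weights are at most $S$, and all mean queue lengths are bounded independently of the network size.*

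*Proof.* We have $\gamma\le f_e\le1$. By (8), the demands at link $e$ sum to

$$f_e-\varepsilon/\bar h=f_e-2(\Delta+1)\gamma.$$

The link has at most $\Delta+1$ inputs, and $\omega_a\le S(y_a+2\gamma)$. Its total weight is therefore at most $Sf_e\le S$. Hence $w_af_e\ge\omega_a/S\ge y_a+\gamma$ for every input. Theorem 3 applies to every source, with $\sigma=S$. ∎

## V. Results for Lines and Meshes

### A. Results with Basic Round-Robin Arbitration

Let $\lambda^*$ be the supremum of the stable rates of a line with $n\ge2$ links. Assume RR arbitration, $0<\beta<1$, and bounded routes with $H>2$. Theorems 1 and 2 give

$$c\min\Bigl\{1,\sqrt{\frac Bn}\Bigr\}\le\lambda^*\le C\min\Bigl\{1,\sqrt{\frac{(B+\log n)\log n}{n}}\Bigr\}.$$

At any fixed, sufficiently small rate, the smallest buffer size that gives stability is therefore $\Theta(n)$. For fixed $B$ and $\lambda$, the whole line delivers at most $\lambda n_0+C$ packets per slot in the long run, however long it is.

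### B. Results with Weighted Round-Robin Arbitration

Consider a line with $0<\beta<1$, geometric routes of mean $H$, and the same pair of weights, of ratio $\bar\omega$, at every arbiter.

- If $\bar\omega<H-1$, Theorem 1 gives $\lambda^*\to0$ as $n\to\infty$, for every fixed $B$.
- If $\bar\omega>H-1$, then $\bar\omega/(1+\bar\omega)>1-1/H$, so (3) holds with $f\equiv1$. Every rate $\lambda<1/(1+\bar\omega)$ is then stable with a buffer size independent of $n$.

As $\bar\omega$ decreases to $H-1$, the guaranteed rate approaches $1/H$, the capacity of a long line.

### C. Results for Meshes

Consider an $n\times n$ mesh with XY routing. Each direction of a row is a lane, provided its sources share a rate and a law of horizontal distance, cut off at the edge. If that law has mean above two and $\beta>0$, RR with fixed buffers sustains only rates $O(\log n/\sqrt n)$ at these sources.

Suppose that routing is Markovian, and that each hop ends the route with probability at least $q>0$. At most $2k+1$ dependency paths of length $k$ end at a given link. Hence $h_e\le\sum_{k\ge0}(2k+1)(1-q)^k\le2/q^2$. Algorithm 1 thus sustains all such traffic with link loads at most $1-\varepsilon$, uniform or not, with buffers that depend only on $\varepsilon$ and $q$.

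## VI. Conclusion and Future Work

With finite buffers, local traffic does not by itself make a NoC scalable. Under the stated traffic assumptions, a round-robin line obeys a square-root throughput law up to a logarithmic factor. Explicit WRR weights remove this loss in balanced, bounded-degree networks with local Markovian traffic. For this class, they answer the bandwidth part of the weight-selection question raised in [1].

The constants are not optimized. The seed event used for Theorem 1 is very rare, so the instability need not appear in a short simulation of a small network. Several questions remain open:

- the logarithmic gap on lines, and a matching lower bound for RR meshes;
- the critical ratio $\bar\omega=H-1$;
- weight selection for non-Markovian routes, unbalanced networks and rings;
- routers whose output links share one injection queue.
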